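\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bu}{{\bar u}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}

\title{\bf A short proof of the index condition\\ for local controllability\\ of invertible discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the second order sufficient condition of Barbero-Li\~n\'an and Jakubczyk for local controllability of an invertible $C^2$ discrete-time system along an interior control sequence. The corank and the number of controls are arbitrary. The open mapping theorem on which the result rests is obtained by minimizing one explicit function on a ball and counting dimensions.
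\end{abstract}

\section{Introduction}

A discrete-time control system
\[
\Sigma:\quad x_i=f(x_{i-1},u_i)
\]
is locally controllable along a trajectory if all states near its final point can be reached from the same initial point in the same number of steps. When the one-step maps are invertible, this property can be studied with the vector fields of Jakubczyk and Sontag \cite{JS}. Barbero-Li\~n\'an and Jakubczyk \cite[Theorems 3 and 4]{BJ} used these fields to give a second order test, valid for $C^2$ systems and interior controls. Suppose that the first variations span a subspace of codimension $k$. The test asks that a quadratic form built from Lie brackets have at least $k$ negative directions, for each nonzero covector annihilating that subspace.

The proof in \cite{BJ} identifies this form with the Hessian of the end-point map and then quotes an open mapping theorem \cite[Theorem 20.3]{AS}, which belongs to the theory of Agrachev and Sarychev \cite{ASar}. Most of the work lies in the quoted theorem. One shows by induction on $k$ that the vector-valued Hessian has a regular zero, and then solves the nonlinear equation using rescaled variations built on that zero. See also \cite{Suss} and \cite[Appendix B]{Rif}, and \cite{BMP} for the use of regular zeros at third order.

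There is also a variational approach to singular maps. Arutyunov obtained second order necessary conditions of index type for abnormal constrained problems by penalization \cite{Ar98}. He derived inverse function theorems by applying such conditions to a family of constrained problems \cite{Ar00}. Further results, with estimates of the solutions, are in \cite{Ar12,AAK}.

In this paper we prove the whole theorem from the first and second derivative tests at an unconstrained minimum. If the end-point map $F$ misses a point $y$, we minimize
\[
|F(w)-y|+\eps|w|^2 .
\]
The second derivative of this function contains one term that may blow up as $\eps\to0$. In an $n$-dimensional state space that term has rank at most $n-1$, while the index condition supplies an $n$-dimensional space of test vectors. This gives a contradiction. No regular zero, induction on $k$, multiplier rule, inverse function theorem or fixed point theorem is needed. The bracket formula for the Hessian is derived as well, from the equality of mixed partial derivatives.

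The ingredients have a history. Minimizing the distance to a target is a classical step in the proof of the inverse function theorem \cite{Spi}. Multipliers were obtained as limits of penalized problems by McShane \cite{McS}. Passing to the limit in second order inequalities in order to bound an index is the method of \cite{Ar98}, which together with \cite{Ar00} is the closest work known to us. A recent sub-Riemannian instance of such a limit is in \cite{RR}. We claim no new criterion, and the quadratic estimate that comes with our proof is also of a known kind \cite{Rif,AAK}. Our contribution is the direct argument.

Section \ref{s-prelim} fixes the notation and Section \ref{s-results} contains the statements. They are illustrated in Section \ref{s-example} and proved in Section \ref{s-proof}.

\section{Preliminaries}\label{s-prelim}

We write $f_u=f(\cdot,u)$ and keep the standing assumptions of \cite{BJ}:
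\begin{itemize}
\item[(A1)] the state space $M$ is a smooth $n$-dimensional manifold;
\item[(A2)] the control set $U\subset\R^m$ is nonempty and lies in the closure of its interior;
\item[(A3)] $f:M\times U\to M$ is $C^2$;
\item[(A4)] each $f_u$, $u\in U$, maps $M$ diffeomorphically onto an open subset of $M$.
\end{itemize}
For a set $\bar U\subset U^N$ of control sequences, let
\[
\mcR^+(x_0,\bar U)=\{f_{u_N}\circ\cdots\circ f_{u_1}(x_0)\ :\ (u_1,\dots,u_N)\in\bar U\}.
\]

Following \cite{JS}, for $u=(u^1,\dots,u^m)\in\Int U$ and a vector field $Y$ we put
\[
X^+_{u,r}(x)=(df_u(x))^{-1}\frac{\partial f_u}{\partial u^r}(x),
\qquad
(\Ad_uY)(x)=(df_u(x))^{-1}\,Y(f_u(x)).
\]
Thus $\Ad_{u_1}\cdots\Ad_{u_i}$ is the pull-back by $f_{u_i}\circ\cdots\circ f_{u_1}$. Vector fields act on scalar or vector-valued functions by $Y\phi=d\phi\cdot Y$. For $C^1$ fields and a $C^2$ function, $[Y,Y']\phi=YY'\phi-Y'Y\phi$.

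If $Q$ is a real quadratic form, $\Ind^-Q$ is the largest dimension of a subspace on which $Q$ is negative definite.

\section{Local controllability and geometric optimality}\label{s-results}

Fix $x_0\in M$ and $\bu\in(\Int U)^N$, and let $x_N$ be the resulting final state. The system is \emph{strongly $(x_0,\bu)$-locally controllable} if $x_N\in\Int\mcR^+(x_0,\bar U)$ for every neighborhood $\bar U\subset U^N$ of $\bu$.

Let $\uu=(u_1,\dots,u_N)$ range over $(\Int U)^N$ and abbreviate $\partial_{ir}=\partial/\partial u_i^r$. The indices $i,j$ run from $1$ to $N$, and $r,s$ from $1$ to $m$. The \emph{first} and \emph{second variation vector fields} of \cite{BJ} are
\begin{gather*}
Y^{ir}_\uu=\Ad_{u_1}\cdots\Ad_{u_{i-1}}X^+_{u_i,r},\\
Z^{ir,is}_\uu=\partial_{ir}Y^{is}_\uu,
\qquad
Z^{ir,js}_\uu=Z^{js,ir}_\uu=\tfrac12\,[Y^{ir}_\uu,Y^{js}_\uu]\quad(i<j).
\end{gather*}
For $a=(a_i^r)\in\R^{mN}$ set
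\[
Y_a=\sum_{i,r}a_i^r\,Y^{ir}_\bu,
\qquad
H(a)=\sum_{i,j,r,s}a_i^ra_j^s\,Z^{ir,js}_\bu(x_0).
\]
We denote by $L\subset T_{x_0}M$ and $K\subset\R^{mN}$ the image and the kernel of the linear map $a\mapsto Y_a(x_0)$, and by $L^\perp\subset T^*_{x_0}M$ the annihilator of $L$.

\begin{thm}\label{t-main}
Let $\Sigma$ satisfy (A1)--(A4), let $x_0\in M$ and $\bu\in(\Int U)^N$, and put $k=\codim L$. Suppose that
\begin{equation}\label{eq-index}
\Ind^-(\lambda H)|_K\ge k\qquad\text{for all }\lambda\in L^\perp\setminus\{0\}.
\end{equation}
Then $\Sigma$ is strongly $(x_0,\bu)$-locally controllable. More precisely, in any chart centered at $x_N$ there is $\eps>0$ such that, for $0<\rho\le\eps$, every state $y$ with $|y|<\eps\rho^2$ is reached from $x_0$ by some $\uu\in U^N$ with $|\uu-\bu|\le\rho$.
\end{thm}

This contains Theorems 3 and 4 of \cite{BJ}, which treat scalar and multidimensional controls. Their part (b) is the first assertion above. Their part (a) assumes that $k=1$ and that the forms $(\lambda H)|_K$ are indefinite, which implies \eqref{eq-index}.

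A trajectory is \emph{geometrically optimal} if $x_N$ is a boundary point of $\mcR^+(x_0,U^N)$. For such a trajectory, with $\bu$ interior, Theorem \ref{t-main} yields a nonzero $\lambda\in L^\perp$ with $\Ind^-(\lambda H)|_K<k$. This is \cite[Theorem 6]{BJ}.

We shall also give a direct proof of the partial converse \cite[Theorem 5]{BJ}.

\begin{thm}\label{t-converse}
Let $\Sigma$ satisfy (A1)--(A4) and let $\bu\in(\Int U)^N$. If $(\lambda H)|_K$ is positive definite for some nonzero $\lambda\in L^\perp$, then $\Sigma$ is not strongly $(x_0,\bu)$-locally controllable.
\end{thm}

\section{Example}\label{s-example}

On $M=\R^3\times\R^3$, with $U=\R^3$, consider the system defined with the cross product by
\[
f_u(p,q)=(p+u,\ q+p\times u).
\]
Here $X^+_{u,r}=(e_r,(p+u)\times e_r)$, where $e_1,e_2,e_3$ is the standard basis. Take $x_0=0$, $N=5$ and $\bu=0$. Since $f_0$ is the identity,
\[
Y^{ir}_\bu=(e_r,\ p\times e_r),\qquad Z^{ir,js}_\bu=(0,\ e_r\times e_s)\quad(i\le j).
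\]
Hence $L=\R^3\times\{0\}$, $k=3$ and $K=\{a_1+\dots+a_5=0\}$. The partial sums $b_j=a_1+\dots+a_j$, $j\le4$, are coordinates on $K$. For $\lambda=(0,\mu)\ne0$ and $a\in K$,
\[
\tfrac12\lambda H(a)=\sum_{i<j}\langle\mu,a_i\times a_j\rangle
=\langle\mu,(b_1-b_3)\times b_2\rangle+\langle\mu,b_3\times b_4\rangle .
\]
The two summands involve independent variables and each has negative index $2$. The index is therefore $4\ge k$, and Theorem \ref{t-main} applies. The last component of the final state is $\sum_{i<j}u_i\times u_j=O(|\uu|^2)$, so the exponent $2$ in the theorem cannot be lowered.

\section{Proof of local controllability}\label{s-proof}

We need two lemmata. The first is the finite-dimensional open mapping theorem quoted in \cite{BJ}, with an estimate added. The second is the content of \cite[Lemmata 7--9]{BJ}. Both are proved below. Norms are Euclidean, and $B_\rho$ is the closed ball of radius $\rho$ about $0$.

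\begin{lemma}\label{le-open}
Let $F$ be a $C^2$ map from a neighborhood of $0\in\R^\ell$ to $\R^n$, with $F(0)=0$. Put $A=dF(0)$ and $k=\codim\im A$. Suppose that for every unit vector $\mu\perp\im A$ the form $v\mapsto\langle\mu,d^2F(0)(v,v)\rangle$ is negative definite on some $k$-dimensional subspace of $\ker A$. Then there is $\eps>0$ such that
\[
F(B_\rho)\supset\{y:|y|<\eps\rho^2\}\qquad\text{for }0<\rho\le\eps .
\]
\end{lemma}

To apply it, choose a chart centered at $x_N$. For $(\uu,x)$ near $(\bu,x_0)$ we may then regard $\Phi(\uu,x)=f_{u_N}\circ\cdots\circ f_{u_1}(x)$ as a $C^2$ function with values in $\R^n$. Put
\begin{equation}\label{eq-F}
F(w)=\Phi(\bu+w,x_0),\qquad D=d_x\Phi(\bu,x_0).
\end{equation}
Then $F(0)=0$, and $D:T_{x_0}M\to\R^n$ is an isomorphism by (A4).

\begin{lemma}\label{le-var}
The map $F$ in \eqref{eq-F} satisfies
\[
dF(0)a=D\,Y_a(x_0)\quad(a\in\R^{mN}),\qquad d^2F(0)(a,a)=D\,H(a)\quad(a\in K).
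\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{le-open}]
Suppose not. Then for every small $\eps>0$ there are $\rho\in(0,\eps]$ and $y\notin F(B_\rho)$ with $|y|<\eps\rho^2$. The function
\[
g(w)=|F(w)-y|+\eps|w|^2
\]
is $C^2$ on $B_\rho$, because $F-y$ has no zero there. It is less than $\eps\rho^2$ at the center and at least $\eps\rho^2$ on the boundary, so it attains its minimum at an interior point $w_\eps$.

Write $F(w_\eps)-y=\delta_\eps\mu_\eps$ with $\delta_\eps>0$ and $|\mu_\eps|=1$. Let $A_\eps=dF(w_\eps)$, and let $P_\eps$ be the orthogonal projection onto the hyperplane $\mu_\eps^\perp$. For all $v\in\R^\ell$, the first and second derivative tests at $w_\eps$ give
\begin{gather}
\langle\mu_\eps,A_\eps v\rangle+2\eps\langle w_\eps,v\rangle=0,\label{eq-first}\\
\langle\mu_\eps,d^2F(w_\eps)(v,v)\rangle+2\eps|v|^2+\delta_\eps^{-1}|P_\eps A_\eps v|^2\ge0.\label{eq-second}
\end{gather}
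Let $\eps\to0$ along a sequence for which $\mu_\eps$ converges to a unit vector $\mu$. Since $w_\eps\to0$, equation \eqref{eq-first} gives $\mu\perp\im A$. (For $k=0$ this is already a contradiction.)

By assumption, $\langle\mu,d^2F(0)\rangle$ is negative definite on a $k$-dimensional subspace $V\subset\ker A$. Let $E$ be a complement of $\ker A$ in $\R^\ell$, so that $\dim E=n-k$. The space $V\oplus E$ has dimension $n$, whereas $P_\eps$ has rank $n-1$. Hence there is a unit vector
\[
v_\eps\in V\oplus E\qquad\text{with}\qquad P_\eps A_\eps v_\eps=0 .
\]
Along a subsequence, $v_\eps$ converges to a unit vector $v\in V\oplus E$. The last equation says that $A_\eps v_\eps=\langle\mu_\eps,A_\eps v_\eps\rangle\mu_\eps$, so in the limit $Av=\langle\mu,Av\rangle\mu=0$. Thus $v\in(V\oplus E)\cap\ker A=V$.

The last term of \eqref{eq-second} vanishes at $v_\eps$. Passing to the limit there gives $\langle\mu,d^2F(0)(v,v)\rangle\ge0$, contrary to the choice of $V$.
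\end{proof}

\begin{remark}
Choosing $v_\eps\in\ker A_\eps$ would impose up to $n$ equations, and the dimension count would then require index $k+1$. One equation is saved because the distance from $y$ is affine along rays issuing from $y$. This is what gives the exact constant $k$ in \eqref{eq-index}.
\end{remark}

\begin{proof}[\bf Proof of Lemma \ref{le-var}]
We drop the subscript $\uu$, and let vector fields act on the variable $x$. Write $\Phi(\uu,\cdot)=\beta\circ f_{u_i}\circ\alpha$, where $\alpha$ consists of the steps before the $i$-th and $\beta$ of the steps after it. By the chain rule and the definitions of $X^+_{u_i,r}$ and $Y^{ir}$,
\begin{equation}\label{eq-transport}
\partial_{ir}\Phi=d\beta\,df_{u_i}\,(X^+_{u_i,r}\circ\alpha)=d\beta\,df_{u_i}\,d\alpha\;Y^{ir}=Y^{ir}\Phi .
\end{equation}
At $(\bu,x_0)$ this gives the first formula. It also shows that $Y^{ir}=(d_x\Phi)^{-1}\partial_{ir}\Phi$ is $C^1$ in $(\uu,x)$.

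Apply $\partial_{ir}$ to $\partial_{js}\Phi=Y^{js}\Phi$ and use \eqref{eq-transport} again:
\[
\partial_{ir}\partial_{js}\Phi=(\partial_{ir}Y^{js})\Phi+Y^{js}Y^{ir}\Phi .
\]
If $i=j$, the first term on the right is $Z^{ir,is}\Phi$. If $i>j$, it is zero because $Y^{js}$ does not depend on $u_i$. In that case, splitting $Y^{js}Y^{ir}$ into its antisymmetric and symmetric parts gives
\[
\partial_{ir}\partial_{js}\Phi=Z^{ir,js}\Phi+\tfrac12\,(Y^{js}Y^{ir}+Y^{ir}Y^{js})\Phi .
\]
Both sides are symmetric in $ir$ and $js$, so this holds for $i<j$ too. Multiplying by $a_i^ra_j^s$, summing over all indices and evaluating at $(\bu,x_0)$, we obtain
\[
d^2F(0)(a,a)=D\,H(a)+(Y_aY_a\Phi)(\bu,x_0).
\]
The last term is a derivative in the direction $Y_a(x_0)$, so it vanishes for $a\in K$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t-main}]
Take $F$ from \eqref{eq-F} and $A=dF(0)$. By Lemma \ref{le-var}, $\ker A=K$, and $\im A=DL$ has codimension $k$. The relation $\lambda=\langle\mu,D\,\cdot\,\rangle$ is a linear bijection between vectors $\mu\perp\im A$ and covectors $\lambda\in L^\perp$, under which
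\begin{equation}\label{eq-match}
\langle\mu,d^2F(0)(a,a)\rangle=\lambda H(a)\qquad(a\in K).
\end{equation}
So \eqref{eq-index} is the hypothesis of Lemma \ref{le-open}, and the conclusion of that lemma is the stated estimate. Every neighborhood of $\bu$ contains $\bu+B_\rho$ for small $\rho$, and strong local controllability follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t-converse}]
Let $\mu\ne0$ correspond to $\lambda$ as above. If $\Sigma$ were strongly $(x_0,\bu)$-locally controllable, there would be sequences $w_\nu\to0$ and $t_\nu>0$ with $F(w_\nu)=-t_\nu\mu$. Then $w_\nu\ne0$, and we may assume that $w_\nu/|w_\nu|$ converges to a unit vector $v$. The vector $Av=\lim F(w_\nu)/|w_\nu|$ is both parallel and orthogonal to $\mu$, so $v\in K$. Since $\mu\perp\im A$, Taylor's formula and \eqref{eq-match} give
\[
\lambda H(v)=\lim_{\nu\to\infty}\frac{2\langle\mu,F(w_\nu)\rangle}{|w_\nu|^2}\le0,
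\]
which contradicts positive definiteness.
\end{proof}

\end{document}
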